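\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,booktabs}

\newcommand{\rLTL}{\mathrm{rLTL}}
\newcommand{\always}{\Box}
\newcommand{\eventu}{\Diamond}
\newcommand{\until}{\mathbin{\mathcal U}}
\newcommand{\release}{\mathbin{\mathcal R}}
\newcommand{\ralways}{{\boxdot}}
\newcommand{\reventu}{\dot{\Diamond}}
\newcommand{\rnext}{{\odot}}
\newcommand{\runtil}{\mathbin{\dot{\mathcal U}}}
\newcommand{\rrelease}{\mathbin{\dot{\mathcal R}}}
\newcommand{\rimplies}{\Rrightarrow}
\newcommand{\oldfrag}{\overline{\rLTL}_{\setminus\{\rimplies\}}}
\newcommand{\newfrag}{\rLTL_{\mathrm{flat}}}
\newcommand{\Viol}{\mathrm{Viol}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\bigO}{\mathcal O}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\AP}{\mathcal P}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
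\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\begin{document}

\title[Tight bounds for verification using robust LTL]{When robustness comes for free: tight bounds for verification using robust linear temporal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robust linear temporal logic (rLTL) refines LTL with five truth values. Anevlavis, Philippe, Neider, and Tabuada identified a fragment of rLTL for which they bounded the automata needed in verification by $\bigO(2^{n-\kappa}3^{\kappa})$ states, where $n$ is the size of the formula and $\kappa$ counts its always and release operators. They left lower bounds open. We show that generalized B\"uchi automata with $\bigO(2^n)$ states suffice for this fragment, as for LTL, when $n$ is the size of the syntax tree. With acceptance on transitions, the same bound holds for the closure of the fragment under all connectives, including robust implication. The first result is a case of a bound $\bigO(2^{n-\lambda-\mu}3^{\lambda}5^{\mu})$ for all of rLTL, which allows shared subformulae. Here $\lambda$ and $\mu$ count certain temporal subformulae that are, respectively, shared across a negation and placed under an inner implication. This bound is tight up to a constant factor. Under the Strong Exponential Time Hypothesis, no algorithm that is polynomial in the size of the system can lower any of its three bases. We also show that the earlier bound fails if $n$ counts distinct subformulae: the fragment then requires $\Omega(3^n)$ states even for $\kappa=1$.
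\end{abstract}

\maketitle

\section{Introduction}
A reactive system is usually verified under assumptions about its environment, and the environment in which it is later deployed may break them. Linear Temporal Logic (LTL) treats a brief lapse and a permanent failure of an assumption alike, since either one releases the system from its guarantee. The logic rLTL of Tabuada and Neider~\cite{TN} tells these situations apart. Its formula $\ralways p$ takes one of five values, according to whether $p$ holds always, from some time on, infinitely often, at least once, or never. The robust implication $\ralways p\rimplies\ralways q$ then requires the guarantee to be met at least as well as the assumption.

A designer who adopts rLTL needs to know what these distinctions cost. An LTL formula of size $n$ is model-checked with an automaton of size $\bigO(2^n)$, whereas the bound given in~\cite{TN} for rLTL is $\bigO(5^n)$. Anevlavis, Philippe, Neider, and Tabuada~\cite{APNT} narrowed the gap for the fragment $\oldfrag$, in which only an outermost implication may have an always or a release operator in its antecedent. Their main theorem gives automata with
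\begin{equation}\label{eq:old}
  \bigO\left(2^{n-\kappa}3^{\kappa}\right)
\end{equation}
states, where $\kappa$ is the number of always and release operators. This still exceeds the LTL bound by the exponential factor $(3/2)^\kappa$, and they left the question of lower bounds open.

In this paper we remove that factor, enlarge the fragment, and prove matching lower bounds. Two measures of size have to be kept apart: the number $\|\varphi\|$ of nodes of the syntax tree, and the number $|\varphi|$ of distinct subformulae. The bound~\eqref{eq:old} is stated for $|\varphi|$, but its proof counts $\|\varphi\|$ (see Remark~\ref{rem:measure}). Our results are as follows.
\begin{enumerate}
\item Every formula of $\oldfrag$ is model-checked with a generalized B\"uchi automaton of at most $7\cdot2^{\|\varphi\|}$ states. If no always or release operator lies under a negation, $7\cdot2^{|\varphi|}$ states suffice (Corollary~\ref{cor:fragment}).
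\item For every rLTL formula, $7\cdot 2^{|\varphi|-\lambda-\mu}3^\lambda5^\mu$ states suffice (Theorem~\ref{thm:main}). Roughly, $\lambda$ counts the many-valued temporal subformulae used both inside and outside a negation, and $\mu$ those under an inner implication with a many-valued antecedent.
\item With acceptance on transitions, the bound $\bigO(2^{\|\varphi\|})$ extends to a larger fragment, in which implications outside temporal operators are nested without restriction (Theorem~\ref{thm:flat}).
\item These bounds are tight in the worst case up to constant factors (Theorem~\ref{thm:lower}). Under the Strong Exponential Time Hypothesis (SETH), the bases $2$, $3$, and $5$ are optimal for all model-checking algorithms that are polynomial in the size of the system (Theorem~\ref{thm:seth}).
\end{enumerate}

\subsection{Earlier bounds and borrowed ideas}
The bound~\eqref{eq:old} first appeared in~\cite{APNT18} for a fragment without release, and~\cite{APNT} extended it by designing small temporal testers for that operator. Other work has carried the robust semantics over to monitoring~\cite{MNSTWZ} and to prompt and dynamic logics~\cite{NWZ}. We know of no later improvement of~\eqref{eq:old}.

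Like~\cite{APNT}, we use the temporal testers of~\cite{KPR,PZ}, and like~\cite{TN} we store many-valued information about each subformula. Two further ideas come from translations of LTL. The first is to guess a single position after which all subformulae have stabilized, as Esparza, K\v{r}et\'insk\'y, and Sickert do~\cite{EKS}. Their nondeterministic automata have $2^{\bigO(n)}$ states, whereas our concern is the base of the exponential. The second is that prefix-invariant subformulae simplify the operators above them, which Babiak et al.~\cite{BKRS} exploit in their rewriting rules. Our settled nodes are a state-dependent relative of their alternating formulae. What we add is an amortized count, showing that these simplifications pay for the extra state of a robust release even when subformulae are shared.

For the lower bounds we use the fooling-set method~\cite{Birget}. The reduction from satisfiability groups variables into digits and repeats its clause checks, following Lokshtanov, Marx, and Saurabh~\cite{LMS}.

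\subsection{Outline of the paper}
Section~\ref{sec:prelim} reviews rLTL, and Section~\ref{sec:problem} its model-checking problem. Section~\ref{sec:upper} states the main results and derives the upper bounds, with two lemmas proved in the appendices. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:cases} revisits two specifications from~\cite{APNT}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Let $\AP$ be a finite set of atomic propositions. For a word $\sigma\in(2^\AP)^\omega$, we write $\sigma(i)$ for its letter at position $i\ge0$ and $\sigma_{i..}$ for the suffix that starts there. A \emph{generalized B\"uchi automaton} (GBA) is a nondeterministic automaton with a set of initial states and a family of acceptance sets of states. A run is accepting if it visits each acceptance set infinitely often. In a \emph{transition-based} GBA (TGBA), the acceptance sets consist of transitions. An automaton of either kind with $f$ acceptance sets becomes an ordinary B\"uchi automaton at the cost of a factor $f+1$ in the number of states. The disjoint union of automata with at most $f$ acceptance sets each again needs only $f$ sets: pad the families with trivial sets and merge them index by index.

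\subsection{Review of rLTL}
The formulae of rLTL are built from atomic propositions with the \emph{connectives} $\neg,\land,\lor,\rimplies$ and the \emph{temporal operators} $\rnext$ (next), $\reventu$ (eventually), $\ralways$ (always), $\runtil$ (until), and $\rrelease$ (release). We write the truth values $0000\prec0001\prec0011\prec0111\prec1111$ as $0<1<2<3<4$. For a \emph{level} $t\in\{1,2,3,4\}$, the \emph{level-$t$ bit} of a value $v$ is $1$ if $v\ge t$ and $0$ otherwise. It is bit number $5-t$ in~\cite{APNT}.

\begin{definition}[rLTL semantics~\cite{TN,APNT}]
The value $V(\sigma,p)$ is $4$ if $p\in\sigma(0)$ and $0$ otherwise. Conjunction and disjunction act on values as minimum and maximum, and
\[
\neg v=\begin{cases}0&\text{if }v=4,\\4&\text{otherwise,}\end{cases}
\qquad
v\rimplies v'=\begin{cases}4&\text{if }v\le v',\\v'&\text{otherwise.}\end{cases}
\]
Let $\psi^t$ denote the property of words ``$V(\cdot,\psi)\ge t$''. The temporal operators are defined level by level in terms of the classical LTL operators:
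\begin{align*}
(\rnext\beta)^t&={\bigcirc}\beta^t, & (\alpha\runtil\beta)^t&=\alpha^t\until\beta^t,\\
(\alpha\rrelease\beta)^4&=\alpha^4\release\beta^4, &
(\alpha\rrelease\beta)^3&=\eventu\alpha^3\lor\eventu\always\beta^3,\\
(\alpha\rrelease\beta)^2&=\eventu\alpha^2\lor\always\eventu\beta^2, &
(\alpha\rrelease\beta)^1&=\eventu\alpha^1\lor\eventu\beta^1.
\end{align*}
Finally, $\reventu\beta=\mathit{true}\runtil\beta$ and $\ralways\beta=\mathit{false}\rrelease\beta$, where the constants have the values $4$ and $0$.
\end{definition}

A \emph{representation} of $\varphi$ is a rooted directed acyclic graph that unfolds to the syntax tree of $\varphi$. The largest is the tree itself, with $\|\varphi\|$ nodes. The smallest has one node for each distinct subformula, and so has $|\varphi|$ nodes. We also use a node as a name for the formula it represents. We count $\reventu$-nodes as until nodes and $\ralways$-nodes as release nodes. Their left operand is a constant, which is not itself a node. An \emph{occurrence} of a node $u$ is a path from the root to $u$. It is \emph{under} each node that precedes $u$ on the path.

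\section{The rLTL model-checking problem}\label{sec:problem}
A Kripke structure $\K$ is a finite directed graph with initial states and with state labels in $2^\AP$. Its computations are the label sequences of the infinite paths from initial states, and $|\K|$ is its number of states plus edges.

\begin{problem}\label{prob:mc}
Given $\K$, an rLTL formula $\varphi$, and a threshold $\theta\in\{1,2,3,4\}$, decide whether $V(\sigma,\varphi)\ge\theta$ for every computation $\sigma$ of $\K$.
\end{problem}

At most four instances determine the largest value that $\K$ guarantees. The automata-based solution builds an automaton for the set of violations
\[
\Viol_\theta(\varphi)=\{\sigma\mid V(\sigma,\varphi)<\theta\}
\]
and tests its product with $\K$ for emptiness. As in~\cite{APNT}, our main measure of cost is the number of states of this automaton.

\begin{definition}[The fragment of~\cite{APNT}]
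The fragment $\oldfrag$ consists of the formulae in which no implication, except possibly one at the root, has $\ralways$ or $\rrelease$ in its antecedent.
\end{definition}

Theorem~6.1 of~\cite{APNT} model-checks this fragment in at most four steps, each with an automaton of size~\eqref{eq:old}. Our proofs do not depend on that theorem.

\section{Efficient rLTL model-checking}\label{sec:upper}
We first look at where the base $3$ in~\eqref{eq:old} comes from.

\begin{example}\label{ex:three}
At level $3$, the formula $\ralways p$ says $\eventu\always p$. A tester distinguishes three situations: the property is false, it is true but $p$ will fail again, or $p$ holds from now on. For $\kappa$ such formulae this gives $3^\kappa$ combinations. However, it is enough to guess the $\kappa$ truth values and \emph{one} position after which the true ones have all taken effect. This gives $2\cdot2^\kappa$ combinations.

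The formula $p\rrelease q$ is harder. At level $3$ it says $\eventu p\lor\eventu\always q$, and three situations remain however long we wait: the property is false, it is true because $p$ recurs, or it is true because $q$ persists. We keep all three. But the truth value is eventually constant, and this lets us save states at the operator above the release.
\end{example}

\subsection{Main results}
The following notions refer to a fixed representation.

\begin{definition}\label{def:classes}
A node is \emph{graded} if it is a release node, or if it has a graded operand and is not a negation. All other nodes are \emph{crisp}. An implication is \emph{proper} if its antecedent is graded. A graded node is
\begin{itemize}
\item \emph{coupled} if it has an occurrence under a proper implication other than the root;
\item \emph{split} if it is not coupled, has an occurrence under a negation, and has an occurrence under no negation.
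\end{itemize}
Let $\lambda$ be the number of split temporal nodes and $\mu$ the number of coupled temporal nodes.
\end{definition}

By induction, crisp nodes take only the values $0$ and $4$; compare~\cite[Proposition~6.2]{APNT}.

\begin{theorem}\label{thm:main}
Let $\varphi$ be any rLTL formula, given by a representation with $n$ nodes, and let $\theta\in\{1,2,3,4\}$. Then $\Viol_\theta(\varphi)$ is recognized by a GBA with $\bigO(n)$ acceptance sets and at most
\[
7\cdot2^{\,n-\lambda-\mu}\,3^{\lambda}\,5^{\mu}
\]
states. Problem~\ref{prob:mc} is decidable in time $2^{n-\lambda-\mu}3^\lambda5^\mu\cdot n^{\bigO(1)}\cdot|\K|$.
\end{theorem}

\begin{corollary}\label{cor:fragment}
For $\varphi\in\oldfrag$, the set $\Viol_\theta(\varphi)$ is recognized by
\begin{enumerate}
\item a GBA with at most $7\cdot2^{\|\varphi\|}$ states;
\item a GBA with at most $7\cdot2^{|\varphi|-\lambda}3^\lambda$ states, where $\lambda$ refers to the smallest representation. If no $\ralways$ or $\rrelease$ lies under a negation, then $\lambda=0$.
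\end{enumerate}
\end{corollary}
\begin{proof}
Only the root can be a proper implication, so $\mu=0$. In a syntax tree each node has one occurrence, so $\lambda=0$ as well. The last claim holds because every graded subformula contains $\ralways$ or $\rrelease$.
\end{proof}

For syntax trees, implications outside temporal operators need no restriction.

\begin{definition}[The fragment $\newfrag$]
Let $\nu(\varphi)$ be the number of graded temporal nodes of the syntax tree of $\varphi$ that lie under a proper implication which itself lies under a temporal operator. The fragment $\newfrag$ consists of the formulae with $\nu(\varphi)=0$, that is, with no proper implication under a temporal operator.
\end{definition}

This fragment strictly contains $\oldfrag$ and is closed under $\neg,\land,\lor,\rimplies$.

\begin{theorem}\label{thm:flat}
Let $\varphi$ be any rLTL formula, $n=\|\varphi\|$, $\nu=\nu(\varphi)$, and $\theta\in\{1,2,3,4\}$. Then $\Viol_\theta(\varphi)$ is recognized by a TGBA with $\bigO(n)$ acceptance sets and at most $1+4\cdot2^{n-\nu}5^\nu$ states. Problem~\ref{prob:mc} is decidable in time $2^{n-\nu}5^\nu\cdot n^{\bigO(1)}\cdot|\K|$. In particular, for $\varphi\in\newfrag$ there is a TGBA with $\bigO(2^n)$ states and a B\"uchi automaton with $\bigO(n2^n)$ states.
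\end{theorem}

The next result shows that both bounds are tight up to a constant factor, in whatever proportion the bases are mixed.

\begin{theorem}\label{thm:lower}
For all integers $k_2,k_3,k_5\ge0$, not all zero, there is a formula $\Phi$ over a fixed set of atomic propositions such that every GBA or TGBA for $\Viol_1(\Phi)$ has at least $2^{k_2}3^{k_3}5^{k_5}$ states, and whose smallest representation satisfies
\[
|\Phi|\le k_2+k_3+k_5+38,\qquad\lambda\le k_3+1,\qquad\mu\le k_5+3.
\]
If $k_5=0$, then $\Phi$ has no implication, no $\rrelease$, and at most one distinct subformula of the form $\ralways\psi$. If $k_3=0$, then $\|\Phi\|\le k_2+k_5+40$ and $\nu(\Phi)\le k_5+6$.
\end{theorem}

\begin{theorem}\label{thm:seth}
Assume SETH, and let $0<\varepsilon<1$. Problem~\ref{prob:mc} cannot be decided
\begin{enumerate}
\item for $\oldfrag$ in time $(2-\varepsilon)^{\|\varphi\|}\,|\K|^{\bigO(1)}$;
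\item for $\oldfrag$ in time $(3-\varepsilon)^{|\varphi|}\,|\K|^{\bigO(1)}$;
\item for full rLTL in time $(5-\varepsilon)^{\|\varphi\|}\,|\K|^{\bigO(1)}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:measure}
Theorem~6.1 and Lemma~6.6 of~\cite{APNT} state~\eqref{eq:old} with $n$ and $\kappa$ counting distinct subformulae. The induction in their Appendix~B takes the size of a binary formula to be one more than the sum of the sizes of its operands, which is the rule for syntax trees. The difference matters. With $k_2=k_5=0$, Theorem~\ref{thm:lower} gives formulae $\Phi\in\oldfrag$ with $\kappa=1$ for which $\Viol_1(\Phi)$ requires $\Omega(3^{|\Phi|})$ states. This is the language used in the first step of their algorithm. Thus~\eqref{eq:old} has to be read as a bound for syntax trees, and Corollary~\ref{cor:fragment}(1) improves it by a factor of order $(3/2)^\kappa$. The coarser bound $\bigO(3^{|\varphi|})$ announced in~\cite{APNT} does hold for distinct subformulae, by Corollary~\ref{cor:fragment}(2).
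\end{remark}

The rest of this section proves Theorems~\ref{thm:main} and~\ref{thm:flat}. We determine which bits of each node must be stored, build a tester for these bits, and count its states.

\subsection{The bits that have to be stored}
Let $C$ be a set of nodes that contains the operand nodes of its members. A \emph{level assignment} gives each $u\in C$ a nonempty set $L(u)$ of levels, with $L(u)=\{4\}$ if $u$ is crisp. Put
\[
D(u)=L(u)\cup\{0\},\qquad w(u)=\mathrm{card}(D(u)),\qquad
\lfloor v\rfloor_u=\max\{d\in D(u)\mid d\le v\}.
\]
We say that $u$ \emph{knows} level $t$ if $t\in L(u)$ or $u$ is crisp. In that case, rounding a value of $u$ by $\lfloor\cdot\rfloor_u$ preserves its level-$t$ bit. Constants know all levels.

\begin{definition}
A level assignment is \emph{closed} if the operand of each negation knows level $4$, the operands of each proper implication know all levels, and the operands of every other node $u$ know all levels in $L(u)$.
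\end{definition}

For a closed assignment, the rounded value of a connective node can be computed by applying the connective to the rounded values of its operands and rounding the result. Indeed, a negation reads only the level-$4$ bit, and the operands of a proper implication are unchanged by rounding. For $\land$, $\lor$, and an implication with crisp antecedent, the level-$t$ bit depends only on the level-$t$ bits of the operands.

Now take a representation of $\varphi$. If its root is an implication, let $C$ consist of all other nodes, and call the operands of the root the \emph{tops}. Otherwise let $C$ consist of all nodes, and let the root be the only top. For a level $t$, define $L_t$ on $C$ as follows. Crisp nodes get $\{4\}$, and coupled nodes get all four levels. Any other node gets the level $4$ if it has an occurrence under a negation, and the level $t$ if it has an occurrence under no negation.

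\begin{lemma}\label{lem:levels}
The assignment $L_t$ has the following properties.
\begin{enumerate}
\item It is closed, and the tops know level $t$.
\item We have $w(u)=5$ for coupled nodes, $w(u)\le3$ for split nodes, and $w(u)=2$ for all other nodes.
\item Every node $v\in C$ with $3\in L_t(v)$ that is not a top is an operand of a node $\pi(v)\in C$ that is a negation, is an implication, or satisfies $3\in L_t(\pi(v))$.
\end{enumerate}
\end{lemma}
\begin{proof}
A graded operand of a negation gets level $4$, and a graded operand of a proper implication in $C$ is coupled. If $v$ is a graded operand of any other node $u$, then $u$ is graded. Every occurrence of $u$ extends to an occurrence of $v$ without passing a further negation, so $L_t(v)\supseteq L_t(u)$. Each top has an occurrence under no negation. This proves~(1), and (2) is immediate.

For~(3), suppose first that $v$ is coupled. Let $\pi(v)$ be its predecessor on an occurrence that witnesses this. Then $\pi(v)$ is the witnessing implication, a negation, or a coupled node. If $v$ is not coupled, then $t=3$ and $v$ has an occurrence under no negation. Its predecessor on that occurrence exists and lies in $C$, since $v$ is not a top. This predecessor is graded and has an occurrence under no negation, so it gets level $3$.
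\end{proof}

\subsection{A temporal tester with two phases}
Let $L$ be any closed assignment on a set $C$. We define a tester $\T(C,L)$ that passes once from an \emph{early} to a \emph{late} phase. In the late phase, a release node may hold the extra symbol $3^*$, which records the promise that its right operand stays at value $3$ or above. This symbol is distinct from $3$, but it is read as $3$ whenever we take bits, round, or apply a connective.

First we identify nodes whose level-$3$ bit can be expected to have stopped changing.

\begin{definition}[Settled nodes]\label{def:settled}
Given entries $x_u$ for the nodes $u\in C$, define bottom-up which nodes are \emph{settled}. Constants count as settled. A node $u$ is settled if $3\in L(u)$ and one of the following holds:
\begin{itemize}
\item $u$ is a release node;
\item $u$ is labeled $\land$, $\lor$, or $\rnext$, and all its operands are settled;
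\item $u$ is an until node, and either its right operand is settled, or its left operand is settled and has level-$3$ bit $1$.
\end{itemize}
\end{definition}

Whether $u$ is settled depends only on the entries strictly below $u$. For a temporal node $u$ and a level in $L(u)$, we write $a$, $b$, and $r$ for the bits at that level of its left operand, its right (or only) operand, and $u$ itself.

\begin{definition}[States]\label{def:states}
A \emph{state} $x$ consists of a phase and an entry $x_u\in D(u)$ for every $u\in C$. In a late state, a release node with $3\in L(u)$ may also have the entry $3^*$. The entry of a connective node must be the rounded result of applying the connective to the entries of its operands. In a late state, every node $u$ with $3\in L(u)$ must moreover obey the following rules, with bits taken at level $3$.
\begin{itemize}
\item[(P1)] If $u$ is an until node, and its right operand is settled or $a=0$, then $r=b$.
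\item[(P2)] If $u$ is a release node with settled left operand, then $x_u\notin\{0,3^*\}$ when $a=1$, and $x_u\ne3$ when $a=0$.
\item[(P3)] If $u$ is a release node with settled right operand, then $x_u\ne0$ when $b=1$, and $x_u\ne3^*$ when $b=0$.
\end{itemize}
\end{definition}

\begin{table}[t]
\caption{Conditions for a temporal node $u$ at a level $t\in L(u)$. Unprimed bits refer to the state $x$, and primed bits to its successor.}\label{tab:tester}
\centering\small
\begin{tabular}{lllll}
\toprule
Node&Level&Transition&If $x$ is late&Justice\\
\midrule
next&any&$r=b'$&&\\
until&any&$r=b\lor(a\land r')$&&$b\lor\neg r$\\
release&$4$&$r=b\land(a\lor r')$&&$r\lor\neg b$\\
release&$3$&$r=a\lor r'$&$(x_u=3^*)\Rightarrow b$&$r\lor\neg b$;\ \ $a\lor(x_u\ne3)$\\
release&$2$&$r=a\lor r'$&$b\Rightarrow r$&$a\lor b\lor\neg r$\\
release&$1$&$r=a\lor b\lor r'$&&$a\lor b\lor\neg r$\\
\bottomrule
\end{tabular}
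\end{table}

\begin{definition}[Transitions and computations]
There is a transition $x\to x'$ if the conditions in the third and fourth columns of Table~\ref{tab:tester} hold and, in case $x$ is late, $x'$ is late and has the entry $3^*$ at exactly the same nodes as $x$. The \emph{justice sets} are the set of late states and one set for each condition in the last column. A state \emph{matches} a letter $A$ if each node labeled by a proposition $p$ has entry $4$ exactly when $p\in A$. A \emph{computation on $\sigma$} is a sequence $x^{(0)}\to x^{(1)}\to\cdots$ that visits every justice set infinitely often and in which each $x^{(i)}$ matches $\sigma(i)$.
\end{definition}

\begin{lemma}[Soundness and completeness]\label{lem:correct}
Let $L$ be closed. Then $\T(C,L)$ has a computation on every word $\sigma$. In every such computation, $x^{(i)}_u=\lfloor V(\sigma_{i..},u)\rfloor_u$ for all $i$ and $u$, reading $3^*$ as $3$.
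\end{lemma}

The proof is in Appendix~\ref{app:correct}. As with the classical tableau for LTL (see, e.g.,~\cite{PW}), transitions can be computed backwards.

\begin{remark}\label{rem:back}
In a transition $x\to x'$, the state $x$ is determined by $x'$, the phase of $x$, and a letter that $x$ matches. It is computed bottom-up in polynomial time. The letter gives the entries of the propositions, the entries of connectives are forced, and the third column of Table~\ref{tab:tester} gives all stored bits of the temporal nodes. The stars are absent if $x$ is early and are copied from $x'$ otherwise.
\end{remark}

\subsection{Refined complexity bounds}
Give each node a \emph{budget} $c(u)$, equal to $w(u)$ for temporal nodes and to $2$ for all other nodes.

\begin{lemma}\label{lem:count}
For the set $C$ and the assignment $L_t$ of Lemma~\ref{lem:levels}, the tester $\T(C,L_t)$ has at most $\frac{13}{4}\prod_{u\in C}c(u)$ states. They can be listed in polynomial time per state.
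\end{lemma}

The proof is in Appendix~\ref{app:count}. Its idea is the following. In a late state, a release node can have $w+1$ possible entries, and so exceed its budget by the factor $1+1/w$. We charge this factor to a parent. That parent has spare budget, or is settled and passes the charge on, or loses an entry through (P1)--(P3). Losing one entry pays for one charge, because $(w-1)(1+1/w)\le w$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We turn a tester into a GBA by letting $x\to x'$ read every letter that $x$ matches. The justice sets, of which there are at most $5n+1$, become the acceptance sets. Put $N=2^{n-\lambda-\mu}3^\lambda5^\mu$.

If the root is not an implication, take $\T(C,L_\theta)$, and let the initial states be those in which the root has level-$\theta$ bit $0$. By Lemmas~\ref{lem:levels}--\ref{lem:count}, this GBA recognizes $\Viol_\theta(\varphi)$ and has at most $\frac{13}{4}N$ states.

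Now let $\varphi=\psi_1\rimplies\psi_2$. For values $v_1,v_2$ we have
\[
(v_1\rimplies v_2)<\theta\iff v_2<v_1\text{ and }v_2<\theta
\iff v_2<t\le v_1\text{ for some }1\le t\le\theta .
\]
For each $t\le\theta$, take $\T(C,L_t)$, and let the initial states be those in which $\psi_1$ has level-$t$ bit $1$ and $\psi_2$ has level-$t$ bit $0$. The disjoint union recognizes $\Viol_\theta(\varphi)$. As the root is not in $C$, the union has at most $4\cdot\frac{13}{4}\cdot\frac N2\le7N$ states.

By Remark~\ref{rem:back}, each edge of $\K$ and each target state of the GBA give rise to at most two edges of their product. The product therefore has size $\bigO(N|\K|)$. It is built, and tested for emptiness through its strongly connected components, in time $N\cdot n^{\bigO(1)}\cdot|\K|$.
\end{proof}

\subsection{Nested implications}
An implication depends on all the bits of its operands. Outside temporal operators, however, it is evaluated only at position $0$. There, one suitably guessed bit of each maximal temporal subformula is enough to certify a violation.

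\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Let $\psi_1,\dots,\psi_m$ be the maximal subtrees of the syntax tree whose root is a proposition or a temporal operator. We call them \emph{blocks}. Then $\varphi=B(\psi_1,\dots,\psi_m)$, where $B$ consists of connectives and uses each argument once. Since $B$ has $m-1$ binary nodes,
\begin{equation}\label{eq:blocks}
m+\sum_i\|\psi_i\|\le n+1.
\end{equation}
Regard each block as a formula of its own. It has no split node, and the numbers $\mu_i$ of coupled temporal nodes of the blocks add up to $\nu$. For $\mathbf t\in\{1,2,3,4\}^m$, equip block $i$ with the assignment $L_{t_i}$. This gives a closed assignment on the union of the blocks. Let $\T_{\mathbf t}$ be its tester, which has one phase common to all blocks.

\emph{Initial states.} Call a state of $\T_{\mathbf t}$ initial if $B(v'_1,\dots,v'_m)<\theta$ for all values $v'_1,\dots,v'_m$ such that each $v'_i$ has the same level-$t_i$ bit as the entry of $\psi_i$. By Lemma~\ref{lem:correct}, a word with a computation from an initial state lies in $\Viol_\theta(\varphi)$.

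Conversely, let $\sigma\in\Viol_\theta(\varphi)$ and $v_i=V(\sigma,\psi_i)$. Negation is antitone, implication is antitone in its first argument and monotone in its second, and $\land,\lor$ are monotone. Hence $B$ is monotone or antitone in each argument, according to the polarity of that argument. In the monotone case choose $t_i=\min(v_i+1,4)$, so that every $v'_i$ with the same level-$t_i$ bit as $v_i$ satisfies $v'_i\le v_i$. In the antitone case choose $t_i=\max(v_i,1)$, so that every such $v'_i$ satisfies $v'_i\ge v_i$. Then $B(v'_1,\dots,v'_m)\le B(v_1,\dots,v_m)<\theta$. So the computation of $\T_{\mathbf t}$ on $\sigma$ given by Lemma~\ref{lem:correct} starts in an initial state. By the same monotonicity, a single evaluation of $B$ decides whether a state is initial.

\emph{The automaton.} Let the \emph{memory} $\mem(x)$ of a state consist of its phase, the entries of all until and release nodes, and the value $\lfloor x_\beta\rfloor_u$ for each node $u=\rnext\beta$. The conditions for $x\to x'$ involve $x'$ only through $\mem(x')$, so it makes sense to write $x\to y$ for a tuple $y$ of this form. The TGBA for $\mathbf t$ has these tuples as states. Whenever $x\to y$ and $x$ matches $A$, it has a transition $(\mem(x),A,y)$. By Remark~\ref{rem:back}, this transition determines $x$. We put it in the acceptance set for a justice set $J$ if $x\in J$. Accepting runs then correspond exactly to computations of $\T_{\mathbf t}$. Take the disjoint union over all $\mathbf t$. Add a fresh initial state, with a copy of each transition whose underlying state $x$ is initial. The result recognizes $\Viol_\theta(\varphi)$.

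\emph{Its size.} Fix $\mathbf t$ and the phase. The memory component of a next or until node $u$ has at most $w(u)$ possible values. The same holds for a $\ralways$-node, because (P2) forbids the entry $3$ whenever $3^*$ is available. A binary release node has at most $w(u)+1\le2w(u)$ values. We keep only the tuples composed of these values. If block $i$ has $\tau_i$ temporal nodes, of which $\rho_i$ are binary releases, it contributes a factor of at most $2^{\tau_i+\rho_i-\mu_i}5^{\mu_i}$. The block has at least $\rho_i+1$ leaves, so $\tau_i+\rho_i\le\|\psi_i\|-1$. By~\eqref{eq:blocks}, the number of states other than the fresh one is at most
\[
2\cdot4^m\prod_i2^{\|\psi_i\|-1-\mu_i}5^{\mu_i}
=2\cdot2^{\,m+\sum_i\|\psi_i\|-\nu}\,5^\nu\le4\cdot2^{n-\nu}5^\nu .
\]
For a given letter, each state has a bounded number of incoming transitions, computable in polynomial time. The time bound follows as for Theorem~\ref{thm:main}.
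\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Truth values as digits}
A chain of $k$ next operators forces an automaton to remember $k$ truth values. We arrange for these values to range over $d\in\{2,3,5\}$ possibilities. Encode a string $z=z_0\cdots z_{\ell-1}$ over $\{0,\dots,d-1\}$ as the word
\[
\langle z\rangle=\{p_{z_0}\}\cdots\{p_{z_{\ell-1}}\}\;\{q_1\}\;\bigl(\{q_2,q_3\}\{q_3\}\bigr)^\omega .
\]
For $k\ge1$, let $\rnext^k$ stand for $k$ next operators, and define
\begin{align*}
\xi_3&=p_2\lor(p_1\land\ralways q_1),\\
\xi_5&=p_4\lor(p_3\land\ralways q_3)\lor(p_2\land\ralways q_2)\lor(p_1\land\ralways q_1),\\
\Phi_{2,k}&=\reventu\,(p_0\land\rnext^kp_1),\\
\Phi_{3,k}&=\reventu\,\bigl((p_0\land\rnext^k\xi_3)\lor(p_1\land\neg\neg\rnext^k\xi_3)\bigr),\\
\Phi_{5,k}&=\reventu\,\neg(\rnext^k\xi_5\rimplies\xi_5).
\end{align*}
The family $\Phi_{2,k}$ is the familiar example from LTL. Counting nodes, with $\lambda$ and $\mu$ taken in the smallest representation, gives:
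\begin{itemize}
\item $|\Phi_{2,k}|=\|\Phi_{2,k}\|=k+4$ and $\lambda=\mu=\nu=0$;
\item $|\Phi_{3,k}|=k+13$, $\lambda=k+1$, and $\mu=0$;
\item $|\Phi_{5,k}|=k+19$, $\lambda=0$, $\mu=k+3$, $\|\Phi_{5,k}\|=k+35$, and $\nu=k+6$.
\end{itemize}

\begin{lemma}\label{lem:digits}
For $d\in\{2,3,5\}$, we have $V(\langle z\rangle,\Phi_{d,k})=0$ if and only if $z_{i+k}\le z_i$ for all $0\le i<\ell-k$.
\end{lemma}
\begin{proof}
At every position $i<\ell$, the formula $\ralways q_j$ has value $j$, for $j=1,2,3$. So $\xi_5$ has value $z_i$ there, and $\xi_3$ has value $0$, $1$, or $4$ when $z_i$ is $0$, $1$, or $2$. From position $\ell$ on, all the $p_j$, and hence $\xi_3$ and $\xi_5$, have value $0$. In each of the three formulae, the operand of $\reventu$ is therefore nonzero at position $i$ exactly when $i+k<\ell$ and $z_{i+k}>z_i$.
\end{proof}

\subsection{The size of automata}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
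Let $\Phi$ be the disjunction of the formulae $\Phi_{d,k_d}$ with $k_d>0$, written over disjoint copies of the propositions. The claims about its syntax follow from the counts above.

Let $k=\max_dk_d$, and let $X$ be the set of tuples $\mathbf x=(\mathbf x_d)_{d:k_d>0}$ with $\mathbf x_d\in\{0,\dots,d-1\}^{k_d}$. For $\mathbf x,\mathbf y\in X$, let $\sigma(\mathbf x,\mathbf y)$ be the word whose restriction to the propositions for $d$ is
\[
\bigl\langle\,\underbrace{(d-1)\cdots(d-1)}_{k-k_d}\ \mathbf x_d\ \mathbf y_d\ \underbrace{0\cdots0}_{k-k_d}\,\bigr\rangle .
\]
Its first $k$ letters depend only on $\mathbf x$, and the others only on $\mathbf y$. By Lemma~\ref{lem:digits}, it lies in $\Viol_1(\Phi)$ if and only if $\mathbf y\le\mathbf x$ digit by digit.

Given an automaton for $\Viol_1(\Phi)$, fix an accepting run on each $\sigma(\mathbf x,\mathbf x)$. Suppose that the runs for $\mathbf x$ and $\mathbf y$ are in the same state after $k$ letters. Exchanging their prefixes gives accepting runs on $\sigma(\mathbf x,\mathbf y)$ and $\sigma(\mathbf y,\mathbf x)$, so $\mathbf x=\mathbf y$. The automaton therefore has at least $\mathrm{card}(X)=2^{k_2}3^{k_3}5^{k_5}$ states.
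\end{proof}

\subsection{Arbitrary algorithms}
We use SETH~\cite{IP} only through the following consequence: for no $\delta>0$ can satisfiability of CNF formulae with $N$ variables and $M$ clauses be decided in time $(2-\delta)^N(N+M)^{\bigO(1)}$.

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
The formulae $\Phi_{2,k}$ and $\Phi_{3,k}$ lie in $\oldfrag$, and $\|\Phi_{2,k}\|$, $|\Phi_{3,k}|$, and $\|\Phi_{5,k}\|$ are all $k+\bigO(1)$. So it suffices to rule out, for each $d\in\{2,3,5\}$, an algorithm that decides Problem~\ref{prob:mc} for $\Phi_{d,k}$ and $\theta=1$ in time $\bigO((d-\varepsilon)^k)\cdot|\K|^{\bigO(1)}$.

Choose a constant $g$ such that $h=\lfloor g\log_2d\rfloor$ satisfies $(d-\varepsilon)^g<2^h$. This is possible since $2^h>d^g/2$. Fix a surjection from $\{0,\dots,d-1\}^g$ onto $\{0,1\}^h$. Given a CNF formula with $N$ variables and $M\ge1$ nonempty clauses, put $k=g\lceil N/h\rceil$. A \emph{segment}, meaning a string of $k$ digits, decodes group by group to an assignment of the variables. Every assignment arises in this way.

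For each clause, the segments whose assignment satisfies it are the label sequences of the paths through a layered graph of size $\bigO(k)$. A vertex records the position, the digits of the current group up to that position, and whether a completed group has satisfied the clause. In the last layer we keep only the vertices where the clause is satisfied, and we delete the vertices from which none of these is reachable. Connect the $M$ graphs in series to form a \emph{round}. Connect $(d-1)k+1$ rounds in series, and append three states that generate $\{q_1\}(\{q_2,q_3\}\{q_3\})^\omega$. This gives a Kripke structure $\K$ of size $\bigO(k^2M)$. Its computations are the words $\langle z\rangle$ in which the $j$-th segment of every round satisfies the $j$-th clause.

By Lemma~\ref{lem:digits}, such a word gives $\Phi_{d,k}$ the value $0$ if and only if each segment after the first is, digit by digit, at most the preceding one. If the CNF formula is satisfiable, repeating one suitable segment yields such a computation. Conversely, along such a computation every change of segment lowers the digit sum, so there are at most $(d-1)k$ changes. Some round thus consists of $M$ equal segments, and their assignment satisfies all clauses.

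The assumed algorithm would hence decide satisfiability in time $\bigl((d-\varepsilon)^{g/h}\bigr)^N(N+M)^{\bigO(1)}$. Since $(d-\varepsilon)^{g/h}<2$, this contradicts SETH.
\end{proof}

\section{Case studies}\label{sec:cases}
We apply the bounds to two specifications discussed in~\cite{APNT}. The comparisons concern worst-case guarantees; we have not implemented the constructions.

\subsection{Case study 1: GR(1) specifications}
The formula
\[
\bigwedge_{i=1}^m\ralways\reventu p_i\ \rimplies\ \bigwedge_{j=1}^m\ralways\reventu q_j
\]
has $n=8m-1$ nodes, $\kappa=2m$, and $\lambda=\mu=0$. The bound~\eqref{eq:old} is $\bigO(2^n(9/4)^m)$, and Theorem~\ref{thm:main} gives $7\cdot2^n$. The bound $7\cdot2^{|\varphi|}$ persists when the $p_i$ and $q_j$ are replaced by arbitrary implication-free formulae in negation normal form, however many subformulae they share.

\subsection{Case study 2: Dining philosophers}
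The direct robust reading of the specification in~\cite[Section~7.4]{APNT} is
\[
\Bigl(\bigwedge_{i=1}^m\bigl(\ralways\reventu\,\mathit{ready}_i\rimplies\ralways\reventu\,\mathit{eat}_i\bigr)\Bigr)\rimplies\mathit{eat}_0 .
\]
It lies outside $\oldfrag$, and in~\cite{APNT} the inner implications are replaced by disjunctions $\neg\ralways\reventu\,\mathit{ready}_i\lor\ralways\reventu\,\mathit{eat}_i$. This preserves the LTL meaning but changes the robust one. If philosopher $i$ is ready exactly once and never eats, the implication has value $0$ and the disjunction has value $4$. The displayed formula belongs to $\newfrag$, so Theorem~\ref{thm:flat} handles it as written, with a TGBA of $\bigO(2^{\|\varphi\|})$ states.

\section{Conclusion}\label{sec:conclusion}
The robust always and release operators do not by themselves raise the base of the exponential in model-checking. Measured by the syntax tree, the fragment of~\cite{APNT} has base $2$, and so does its closure under the connectives. Sharing subformulae across a negation raises the base of the former fragment to $3$. Allowing proper implications under temporal operators raises the base to $5$, even for syntax trees. These bases are optimal for GBAs and TGBAs and, under SETH, for all algorithms that are polynomial in the size of the system. Our lower bounds rely on long chains of next operators, and we leave open the optimal base for rLTL without next.

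\appendix
\section{Proof of Lemma~\ref{lem:correct}}\label{app:correct}
\begin{proof}
We repeatedly use that, for a release node $u$, the truth of $u^3=\eventu\alpha^3\lor\eventu\always\beta^3$ is non-increasing along a word.

\textbf{Soundness.} Fix a computation on $\sigma$ and argue bottom-up. Propositions are correct because the states match $\sigma$, and connectives are correct because $L$ is closed. Let $u$ be a temporal node and $t\in L(u)$. Its operands know level $t$, so by induction $a$ and $b$ are their true bits at every position. It remains to show that $r$ is the true bit of $u$.

\emph{Next.} This is immediate from $r=b'$.

\emph{Until.} If $a\until b$ holds at $i$, the recurrence propagates $r=1$ back to $i$ from the witnessing position. If $r=1$ at $i$, the recurrence keeps $r=a=1$ until $b$ holds, and justice forces $b$ to hold at some point.

\emph{Release at levels $1$ and $4$.} At level $1$ the conditions are those for $\mathit{true}\until(a\lor b)$. At level $4$ they are those which make $\neg r$ the truth value of $\neg a\until\neg b$. Both cases follow from the previous one.

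\emph{Release at level $2$.} If $r=0$ at $i$, then $r=a=0$ from $i$ on. The computation eventually stays late, and the condition $b\Rightarrow r$ then forces $b=0$. So $\eventu a\lor\always\eventu b$ fails at $i$. If $r=1$ at $i$ and $a$ never holds from $i$ on, then $r=1$ forever, and justice makes $b$ hold infinitely often.

\emph{Release at level $3$.} If $r=0$ at $i$, then $r=a=0$ from $i$ on, and the first justice condition makes $b$ fail infinitely often. So $\eventu a\lor\eventu\always b$ fails at $i$. Suppose now that $r=1$ at $i$ and that $a$ never holds from $i$ on. Then $r=1$ forever, and the second justice condition gives a position $j\ge i$ with $x^{(j)}_u\in\{3^*,4\}$. If the entry is $3^*$, it persists, and so $b=1$ from $j$ on. If it is $4$, then $4\in L(u)$, and the case of level $4$ shows that $V(\sigma_{j..},u)=4$. In both cases $u^3$ holds at $j$, and hence at $i$.

\textbf{Completeness.} Fix $\sigma$, and let $y^{(i)}_u=\lfloor V(\sigma_{i..},u)\rfloor_u$. These entries obey the rule for connectives and the recurrences in Table~\ref{tab:tester}. They also meet every justice condition of the table infinitely often, except possibly $a\lor(x_u\ne3)$. Indeed, an until bit is eventually $0$ if $b$ is. A release bit at level $1$ or $2$ is eventually $0$ if $a$ and $b$ are. A release bit at level $3$ or $4$ is eventually $1$ if $b$ is. Here and below, ``eventually'' means at all sufficiently large positions.

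Consider a release node $u$ with $3\in L(u)$ and operands $\alpha,\beta$, such that $\alpha^3$ holds only finitely often. Then $\alpha^4$ also holds only finitely often, so $u^4$ eventually agrees with the non-decreasing property $\always\beta^4$. Thus $u^3$ and $u^4$ are eventually constant, and either $y^{(i)}_u=3$ eventually or $y^{(i)}_u\ne3$ eventually. Let $Z$ be the set of such nodes for which the first alternative holds. For $u\in Z$, the property $\beta^3$ eventually holds, by the definition of $u^3$.

For a position $i_0$, let $x^{(i)}$ be early with entries $y^{(i)}$ if $i<i_0$. If $i\ge i_0$, let it be late with entries $y^{(i)}$, except that the nodes in $Z$ get $3^*$. We show that this is a computation when $i_0$ is large enough.

The stars then replace only entries $3$, they persist, and they satisfy $(x_u=3^*)\Rightarrow b$. The remaining justice condition holds, since either $\alpha^3$ holds infinitely often, or $u\in Z$, or $y^{(i)}_u\ne3$ eventually. The condition $b\Rightarrow r$ at level $2$ eventually holds, since either $b$ is eventually $0$ or $r$ is always $1$.

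For (P1)--(P3) we prove the following claim bottom-up: \emph{every node is either eventually unsettled, or eventually settled with an eventually constant level-$3$ bit.} Only nodes with $3\in L(u)$ need an argument. For release nodes the claim holds since $u^3$ is non-increasing. For $\land$, $\lor$, and $\rnext$ it is inherited from the operands. Let $u=\alpha\runtil\beta$. If $\beta$ is eventually settled, then so is $u$, and $u^3$ eventually equals the constant $\beta^3$. If $\alpha$ is eventually settled with bit $1$, then $u$ is eventually settled, and $u^3$ eventually equals the non-increasing property $\eventu\beta^3$. In all other cases $u$ is eventually unsettled. This proves the claim.

For large $i_0$, an operand that is settled in a late state therefore has a constant level-$3$ bit from $i_0$ on. Rule (P1) follows, since $a\until b$ equals $b$ when $b$ stays constant, and also at positions where $a=0$. For (P2), if $a$ stays $1$, then $u^3$ holds and $u\notin Z$, so $x_u\notin\{0,3^*\}$. If $a$ stays $0$, then $u\in Z$ or $y^{(i)}_u\ne3$, so $x_u\ne3$. For (P3), if $b$ stays $1$, then $u^3$ holds, so $x_u\ne0$. If $b$ stays $0$, then $u\notin Z$, so $x_u\ne3^*$.
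\end{proof}

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}
\begin{proof}
Write $L=L_t$. Fix the phase, and choose the entries of a state one node at a time, operands first. The entries that Definition~\ref{def:states} allows at $u$ depend only on earlier choices. At least one entry is always allowed: (P1) leaves $0$ or $3$, while (P2) and (P3) leave $3$ if $a=1$, leave $3^*$ if $(a,b)=(0,1)$, and leave $0$ if $a=b=0$. Backtracking thus lists the states in polynomial time per state.

In the early phase each node has at most $c(u)$ allowed entries, so there are at most $\prod_uc(u)$ early states. We show that there are at most $\frac94\prod_uc(u)$ late states.

Fix parents $\pi(v)$ as in Lemma~\ref{lem:levels}(3). For a late state $x$, let $o_x(u)$ be the number of entries allowed at $u$, given the entries of $x$ below $u$. Put
\[
\delta_x(u)=\begin{cases}1+1/w(u)&\text{if $u$ is settled in $x$,}\\1&\text{otherwise,}\end{cases}
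\qquad
\Delta_x(u)=\prod_{v:\ \pi(v)=u}\delta_x(v).
\]
Note that $\delta_x(u)\le\frac32$ and that settled nodes are graded. We claim that, for every $u\in C$,
\begin{equation}\label{eq:charge}
o_x(u)\,\Delta_x(u)\le c(u)\,\delta_x(u).
\end{equation}

\emph{Negations and implications.} Here $o_x(u)=1$ and $c(u)=2$. A negation, or an implication that is not proper, has at most one graded operand, so $\Delta_x(u)\le\frac32$. The graded operands of a proper implication have $w=5$, so $\Delta_x(u)\le(\frac65)^2<2$.

\emph{Other nodes with $3\notin L(u)$.} Such a node is not of the form $\pi(v)$. So $\Delta_x(u)=1$, and $o_x(u)\le c(u)$. This case includes the propositions.

For the remaining nodes, write $w=w(u)$ and $\gamma=1+1/w$, so that
\[
w+1=w\gamma\qquad\text{and}\qquad(w-1)\gamma\le w .
\]
Let $j\in\{0,1,2\}$ be the number of operand positions of $u$ that hold a settled node or a constant. Since $L$ is closed, each settled operand node $v$ has $L(v)\supseteq L(u)$, and so $\delta_x(v)\le\gamma$. Hence $\Delta_x(u)\le\gamma^j$.

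\emph{Conjunctions and disjunctions.} Here $o_x(u)=1$ and $c(u)=2$. If $j\le1$, then $\gamma^j\le2$. If $j=2$, then $u$ is settled, and $\gamma^2\le2\gamma$.

\emph{Next.} Here $o_x(u)\le w$ and $\delta_x(u)=\gamma^j$.

\emph{Until.} If $j=0$, we use $o_x(u)\le w$. If $j=1$ and $u$ is settled, the left side of~\eqref{eq:charge} is at most $w\gamma$, which is the right side. If $j=1$ and $u$ is not settled, then the left operand is settled with $a=0$. Rule (P1) fixes the level-$3$ bit and so excludes $0$ or $3$. The left side is then at most $(w-1)\gamma\le w$. If $j=2$, then $u$ is settled and (P1) applies again, so the left side is at most $(w-1)\gamma^2\le w\gamma$.

\emph{Release.} The node is settled, so the right side is $w\gamma$. Rules (P2) and (P3) exclude at least $j$ of the $w+1$ entries. This is clear for $j\le1$. For $j=2$, they exclude $0$ and $3^*$ if $a=1$, and they exclude $3$ and one of $0,3^*$ if $a=0$. The left side is thus at most $(w+1-j)\gamma^j$, which is at most $w\gamma$ for $j=0,1,2$.

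This proves~\eqref{eq:charge}. Multiply it over all $u\in C$. For every settled node $v$ that is not a top, the factor $\delta_x(v)$ appears exactly once on each side and cancels. There are at most two tops, so every late state $x$ satisfies
\[
\prod_{u\in C}o_x(u)\le\frac94\prod_{u\in C}c(u).
\]
Finally, generate a late state at random, by choosing each entry uniformly among those allowed. The state $x$ is obtained with probability $1/\prod_uo_x(u)$. These probabilities add up to $1$, so there are at most $\frac94\prod_uc(u)$ late states.
\end{proof}

\end{document}
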